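# Random Steiner Minimal Trees in Three or More Dimensions Have Small Full Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A Euclidean Steiner minimal tree splits at its terminals into full Steiner trees (FSTs). The FST concatenation method lists candidates for these pieces and then solves a spanning tree problem in a hypergraph. Its usefulness rests on the pieces being small.

We prove that they are small for uniformly random terminals in every fixed dimension $d\ge3$. For a Poisson process in a cube, the expected number of FSTs of the optimal tree having at least $K$ terminals decays exponentially in $K$. For $n$ uniform points, with high probability every FST has $O(\log n)$ terminals.

It follows that a list of candidates, containing all FSTs of the optimal tree with high probability, can be generated in expected polynomial time. The constants are not explicit, and the proof does not cover the plane.

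## 1 Introduction

Let $V\subset\mathbb R^d$ be a finite set of *terminals*. A *Steiner minimal tree* (SMT) for $V$ is a connected network of least Euclidean length that contains $V$. Cutting it at every terminal leaves its *full Steiner trees* (FSTs).

The most successful exact algorithms in the plane generate candidate FSTs and then concatenate them [14], [15]. Warme [14] showed how to perform the concatenation by branch-and-cut, in a way that does not depend on the metric. He singled out the absence of a polynomial bound on the number of candidates as the theoretical gap in the method. In the rectilinear plane he conjectured that their expected number is linear.

Published average-case bounds count candidates that pass local tests. For the rectilinear plane, Wulff-Nilsen [16] bounds the expected number with $K$ terminals by $O(n\pi^K)$, and he gives weaker bounds in higher dimensions. These bounds grow with $K$, so they do not limit the size of an FST.

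Less is known for the Euclidean metric, where an FST can have any full topology. We know of no earlier result that prevents one FST from containing a constant fraction of $n$ random terminals; see [13] for open questions on random Steiner trees. For $d\ge3$, exact algorithms have mostly followed Smith [11] in searching the topologies of the entire terminal set.

Define the *size* of an FST to be its number of terminals plus its length. Our main result is the following.

**Theorem 1.1** *Let $d\ge3$ and $h>0$. There are constants $C,c>0$ with the following property. Let $Q\subset\mathbb R^d$ be a box of volume $n$ whose sides all have length at least $h$. Let $V$ be a Poisson process of unit intensity in $Q$. Then $V$ almost surely has a unique SMT, and for all $t\ge0$ the expected number of its FSTs of size at least $t$ is at most $Cne^{-ct}$.*

**Theorem 1.2** *Fix $d\ge3$ and $\kappa>0$. Let $V$ consist of $n$ independent uniform points in a cube. With probability $1-O(n^{-\kappa})$, every FST of the SMT has $O(\log n)$ terminals. There is an algorithm, running in expected polynomial time in the real-number model, that lists terminal sets with full topologies so that, with the same probability, every FST of the SMT is listed.*

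Theorem 1.1 includes slabs of any fixed thickness in $\mathbb R^3$, but not the plane itself.

The counting scheme is that of Kesten's pattern theorem [8]. Suppose a terminal can be inserted into a path of the SMT at any of many places, each at bounded cost in probability. Then long paths without terminals are exponentially rare. Planted local patterns have also been used by Frieze and Pegden [5] to compare optimal lengths.

The difficulty is that we must control the optimal *tree*. A new terminal near the tree might change the optimum far away. A terminal exactly on the tree is harmless, but this event has probability zero.

We therefore delete the terminals of a bounded subtree, called a *window*, and put new terminals exactly on the edges that leave it. Section 4 shows that windows are plentiful. Section 5 shows that, for $d\ge3$, the freedom in the deleted terminals pays for the exact placement of the new ones. Section 6 joins the new terminals by dense chains and shows that the rest of the optimal tree stays fixed. Sections 7 and 8 prove the two theorems.

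## 2 Definitions

We write $|T|$ for the length of a network and $B(x,\rho)$ for a ball. The following facts are classical [6]. An SMT is a tree of straight edges inside the convex hull of $V$. Edges meet at angles of at least $120^\circ$. Its non-terminal vertices, the *Steiner points*, have degree 3, and the three unit vectors at such a point sum to zero. We call a terminal of degree 2 a *hinge*.

We use three exchange properties of an SMT $T$.

- **(E1)** If the path in $T$ between points $x$ and $y$ contains a piece of an edge of length $\lambda$, then $|x-y|\ge\lambda$. Otherwise we could replace that piece by $xy$. In particular, the open ball having an edge as a diameter contains no terminal.
- **(E2)** If a set $A$ of terminals is connected by hops of length at most $\lambda$, then all edges of the subtree spanned by $A$ have length at most $\lambda$. This follows from (E1).
- **(E3)** A subtree of $T$ is an SMT for its terminals together with the points where it meets the rest of $T$.

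For the Poisson process we use the Mecke formula [9]. Summing over ordered $j$-tuples $Z$ of distinct points of $V$, and for $f\ge0$,

$$E\sum_Z f(Z,V\setminus Z)=\int_{Q^j}Ef(Z,V)\,dZ. \tag{2.1}$$

Consider a labelled tree $\tau$, rooted at a leaf, whose *fixed* vertices have degree 1 or 2 and whose Steiner vertices have degree 3. Its realizations are obtained by choosing:

1. the position of the root and the direction of the first edge;
2. a length for each edge;
3. at each vertex of degree 2, the next direction in $S^{d-1}$;
4. at each Steiner vertex, one outgoing direction at $60^\circ$ to the incoming direction, which determines the other.

We allow all real lengths. These choices form a manifold $M_\tau$, with the Riemannian metric induced by the root position, the directions and the lengths. Its volume is comparable to the measure obtained by making each choice uniformly.

If there are $i$ Steiner vertices and $j$ vertices of degree 2, the dimension of $M_\tau$ is
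$$(2d-1)+(2i+j+1)+(d-1)j+(d-2)i=d(i+j+2).$$
This is $d$ times the number of fixed vertices.

A realization with positive edge lengths is determined by its fixed vertices and depends smoothly on them. Indeed, length is convex in the Steiner points. A null vector of its Hessian gives the two ends of each edge a relative displacement parallel to that edge. A Steiner point with two unmoved neighbors is therefore unmoved, and by induction the null vector is zero. So the implicit function theorem applies.

## 3 Local Structure of Steiner Minimal Trees

We need two lemmas. The first uses a standard replacement argument; related bounds appear in [1] and [2].

**Lemma 3.1** *There is an integer $C_0=C_0(d)$ with the following property. If $B(x,2\rho)$ contains $N$ terminals of an SMT, then $B(x,\rho)$ contains at most $C_0(N+1)$ of its vertices and at most $C_0\rho(N+1)^{1-1/d}$ of its length.*

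**Proof:** Scale so that $\rho=1$. Let $\lambda(t)$ be the length inside $B(x,t)$, and let $\nu(t)$ be the number of points of the tree on its boundary. Then $\lambda'\ge\nu$ almost everywhere.

Any $q$ points in $B(x,2)$ can be connected with length $O(q^{1-1/d})$ [4]. By optimality,
$$\lambda(t)\le C(N+\nu(t))^{1-1/d}\qquad(1\le t\le2).$$
Suppose $\nu(t)>D(N+1)$ for almost all $t\in[1,2]$, where $D\ge1$. Then $\lambda(3/2)\ge D/2$ and $\lambda'\ge c\lambda^{d/(d-1)}$. So $\lambda^{-1/(d-1)}$ decreases at a rate bounded away from zero on $[3/2,2]$. This is impossible for large $D=D(d)$.

Hence $\nu(t)\le D(N+1)$ for some $t$ whose sphere contains no vertex. This gives the length bound. The forest inside $B(x,t)$ has at most $N+\nu(t)$ leaves, which gives the vertex bound. □

The next lemma is known in the plane [7], [10]. As in [10], we compare directions at the terminals.

**Lemma 3.2** *Let $d\ge3$. Almost every terminal set of a given cardinality has a unique SMT, and this tree has no terminal of degree 3.*

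**Proof:** A terminal of degree 3 can be regarded as a Steiner point. Terminal sets admitting one therefore lie in smooth images of manifolds of smaller dimension, and we discard them.

The map from $M_\tau$ to the positions of the fixed vertices takes null sets to null sets. So we may assume that, in every SMT, hinge angles lie strictly between $120^\circ$ and $180^\circ$.

We may also assume that the lines through two nonadjacent edges $e,e'$ are disjoint. To see this, let $e_1$ follow $e$ on the path to $e'$. Since $d\ge3$, the directions of $e,e_1,e'$ are linearly independent almost everywhere on $M_\tau$. The lines then meet for at most one value of the length of $e_1$.

The optimal length is a Lipschitz function of the terminals, so we may assume it is differentiable at $V$. In any SMT, the sum of the unit vectors at a terminal is then minus the gradient at that terminal. The sum has norm 1 at a leaf and smaller norm at a hinge. Thus two SMTs $T,T'$ have the same sums and the same terminal degrees.

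Root $T$ at a leaf. We claim that each non-root vertex $v$ of $T$ is a vertex of $T'$, is joined in $T'$ to its children in $T$, and has an edge of $T'$ leaving toward its parent. This holds for leaves. Suppose it holds for the children of $v$.

If $v$ is a Steiner point, the two edges of $T'$ leaving its children lie on distinct lines through $v$. They are therefore adjacent at $v$, and they determine the third direction.

If $v$ is a hinge, the line of the edge leaving its child passes through the vertex $v$ of $T'$. Nonadjacent edges have disjoint lines and adjacent edges are not collinear, so this edge ends at $v$. The sum of the unit vectors determines the other direction.

This proves the claim. What remains of $T'$ joins the last vertex to the root, so $T'=T$. □

## 4 Windows

From now on $d\ge3$ and $h$ are fixed. Let $T$ be the SMT of the Poisson process $V$, and put $k=10d+6$.

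### 4.1 Definitions

Tile $\mathbb R^d$ by cubes of side $r$, called *cells*. For a cell $z$, let $z^+$ be the concentric closed cube of side $5r$. Cells are *apart* if these larger cubes are disjoint. An *animal* is a finite set of cells whose closures have connected union. At most $\Lambda^\ell$ animals of $\ell$ cells contain a given cell, where $\Lambda=\Lambda(d)$.

A cell $z$ is *regular* if:

1. $z^+$ contains at most $2(5r)^d$ terminals;
2. these terminals are at mutual distance at least $\varepsilon_1$;
3. every segment of length $\sqrt r$ that lies in $Q$ and within distance $r$ of $z$ has a terminal in its open diametral ball.

For large $r$, regularity depends only on $V\cap z^+$.

If condition 3 fails, there is an empty ball of radius $\sqrt r/4$ about one of $O(r^d)$ points of a fixed unit net in $Q$. In that case $Q$ has diameter at least $\sqrt r$, so the ball meets $Q$ in volume at least $c\sqrt r$. The probability of failure therefore tends to zero as $r$ grows.

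Let $\eta=\eta(d)>0$ be a small constant, specified in Lemma 5.3. We fix $r$ large, and then $\varepsilon_1\in(0,1)$ small, so that each cell is irregular with probability at most $\eta$. Put
$$\varepsilon_0=\frac{\varepsilon_1}{12C_0},\qquad N_1=C_0\bigl(2(5r)^d+1\bigr).$$
An edge is *long* if its length is at least $\varepsilon_0$.

A *window at $z$* is a closed subtree $W$ of an SMT, with no terminal of degree 3, that has these properties:

- **(W1)** $W$ meets the rest of the tree in at least two points, called *pins*. Each pin is interior to a long edge. The part of that edge in $W$, its *stub*, has length at most $\varepsilon_0/2$.
- **(W2)** One pin is the *root*. There are edge-disjoint paths in $W$, directed away from the root, one ending at each other pin. Each has at least $2k+1$ edges, counting stubs.
- **(W3)** $W$ contains at most $N_1$ vertices of the tree. It lies within distance $r$ of $z$, as do the edges containing its pins.

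By (W2), no vertex lies on two stubs. By (W3), windows have a bounded number of topologies. We regard the pins and terminals of a window as its fixed vertices.

### 4.2 Existence of Windows

**Lemma 4.1** *Suppose $r$ is large and $z$ is regular. Every path in $T$ that starts in $z$ and leaves $z^+$ contains the root of a window at $z$. The stub lengths can be chosen freely in $(0,\varepsilon_0/2]$.*

**Proof:** Let $y$ be the start of the path. By (E1), all edges meeting $B(y,r/2)$ are shorter than $\sqrt r$. By Lemma 3.1, $B(y,r)$ contains at most $N_1$ vertices.

A ball of radius $\varepsilon_1/6$ centered in $B(y,r)$ contains at most $2C_0$ vertices. So among any $2C_0$ consecutive edges of a path there, one is long.

Let $e$ be the first long edge wholly on the given path, directed along it. Direct all edges beyond $e$ away from $e$. Put $k'=2k+1+2C_0$ and $J=\lceil\log_2N_1\rceil+1$. Since $J=O(\log r)$, all edges within $Jk'$ steps of $e$ lie in $B(y,r/2)$.

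We define ranks in the manner of Strahler numbers. No edge has rank 0. An edge has rank $j+1$ if it begins a directed path of at most $k'$ edges such that:

- the path ends at a leaf, or has at least $2k+1$ edges and ends with a long edge;
- all other edges leaving interior vertices of the path have rank $j$.

Suppose an edge does not have rank $j+1$. Walk away from it, choosing an edge without rank $j$ whenever there is one. Within $k'$ steps we must meet a vertex with two such outgoing edges, for otherwise the walk supplies the required path.

By induction, if $e$ does not have rank $J$, there are $2^J>N_1$ distinct edges within $Jk'$ steps beyond it. This is impossible, so $e$ has rank $J$.

Take the union of the paths given recursively by the definition. They are edge-disjoint. Cut $e$, and cut the last edge of each path that does not end at a leaf. The given path leaves $z^+$, so there are at least two cuts. The result is a window. □

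## 5 The Volume of a Set of Windows

A window is *sound* if its edges other than stubs have length at least $\varepsilon$, and its hinge angles lie in $[120^\circ+\varepsilon,\,180^\circ-\varepsilon]$. The number $\varepsilon\le\varepsilon_0$ is chosen in Lemma 5.3. Constants $C$ in this section do not depend on it.

For a window topology $\omega$ with $b$ pins, let
$$\beta:M_\omega\to(\mathbb R^d\times S^{d-1})^b$$
record each pin and the outward direction of its stub. Let $M^0_\omega$ be the part of $M_\omega$ where all lengths have absolute value at most $6dr$.

The next lemma is the step that fails in the plane, where all edges of an FST have the same direction modulo $60^\circ$.

**Lemma 5.1** *The image under $\beta$ of the volume on $M^0_\omega$ has density at most $C$.*

*Now restrict to realizations having a non-stub edge of absolute length less than $2\varepsilon$, or a hinge angle within $2\varepsilon$ of $120^\circ$ or $180^\circ$. Then the density is at most $\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.*

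**Proof:** Fix the root and its direction, and make the remaining choices uniformly at random.

First consider a path of $k$ edges with given starting point and first direction $u_1$. At a Steiner vertex the direction makes a uniform turn of $60^\circ$. The eigenvalues of this operator on spherical harmonics of degree $j$ are normalized Gegenbauer polynomials evaluated at $1/2$. They are $O(j^{-(d-2)/2})$ [12], with multiplicity $O(j^{d-2})$.

Since $\sum_j j^{-3(d-2)/2}<\infty$, five turns have a bounded transition density. The same holds if some of the turns are at hinges, because a hinge makes the direction uniform. Thus the $2d+1$ directions $u_6,u_{11},\ldots,u_k$ have bounded joint density.

Let $D_1$ and $D_2$ be the determinants of the first $d$ and the next $d$ of these directions. Given all directions, the random lengths give the endpoint a density at most
$$\frac{C}{\max(|D_1|,|D_2|)}\le C|D_1D_2|^{-1/2}.$$
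For independent uniform unit vectors, $E|D_1|^{-1/2}<\infty$. This follows by writing $|D_1|$ as a product of distances to subspaces. So the endpoint and the last direction have bounded joint density.

A further random advance or turn preserves the volume on $\mathbb R^d\times S^{d-1}$, and does not increase the supremum of a density. Restricting its length or angle to an event of probability $\theta$ multiplies both total mass and supremum by at most $\theta$. A path of at least $2k+1$ edges contains $k$ consecutive edges avoiding any one specified length or turn. Its end therefore has density at most $C$, or at most $C\theta$ under one such restriction.

Order the paths of (W2) by the depth of their first edges. Reveal the route from the root to the first path, then that path, then the route to the second path, and so on. If the first edge of one path lies on the way to another pin, then the path of that pin starts deeper, by edge-disjointness. So the lengths and interior turns of each path are still unrevealed when we reach it.

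The conditional density bounds multiply, which proves the first assertion. For the second, sum over the boundedly many lengths and hinges that could be responsible. Each contributes an extra factor that tends to zero with $\varepsilon$, whether or not it lies on one of the paths. □

Now fix a finite set $V'$, mutually apart cells $z_1,\ldots,z_m$, and window topologies $\omega_1,\ldots,\omega_m$ with $b$ pins in all. Put $\mathcal M=\prod_iM_{\omega_i}$.

Call $(W_1,\ldots,W_m)\in\mathcal M$ *realized* if the $W_i$ are windows at the cells $z_i$ in an SMT of $V'\cup Z$, where $Z$ is the tuple of their terminals. Let $\zeta$ map a tuple of windows to $Z$ together with the $b$ stub lengths. Let $\pi$ map it to its vector of pins.

**Lemma 5.2** *For every Borel set $\Sigma$ of realized tuples,*
$$\operatorname{vol}\zeta(\Sigma)\le C^m\operatorname{vol}\pi(\Sigma).\tag{5.1}$$
*If all windows in all members of $\Sigma$ are unsound, then $C^m$ can be replaced by $(C\delta(\varepsilon))^m$. The constants do not depend on $V'$ or $m$.*

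**Proof:** We first bound the Hausdorff measure $\mathcal H^{db}$ of $\beta(\Sigma)$.

Removing the windows leaves a forest $O$ on $V'$ and the pins. For each possible topology $\varphi$ of this forest, let $f_\varphi(p)$ be its least length when the pins are at $p$. This function is convex and Lipschitz. Let $P_\varphi$ be the set of pin vectors of members of $\Sigma$ having such a forest.

For $p\in P_\varphi$, the forest $O$ attains $f_\varphi(p)$. Its edges at the pins have length at least $\varepsilon_0/2$. Let $u$ be the vector of outward stub directions. Moving only the pins gives
$$f_\varphi(p+v)\le f_\varphi(p)-u\cdot v+|v|^2/\varepsilon_0\qquad\text{for all }v.$$
Thus $u=-\nabla f_\varphi(p)$.

Let $p'\in P_\varphi$ have directions $u'$. Compare the last bound with the supporting plane at $p'$, taking $v=\varepsilon_0(u-u')/2$. Adding the same inequality with $p$ and $p'$ exchanged gives
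$$\tfrac12\varepsilon_0|u-u'|^2\le(u'-u)\cdot(p-p').$$
So $u$ is a $(2/\varepsilon_0)$-Lipschitz function on $P_\varphi$.

If $p\in P_\varphi\cap P_{\varphi'}$, the two forests can be exchanged without disconnecting either tree, because each window connects its own pins. Hence $f_\varphi=f_{\varphi'}$ on this intersection, and their gradients agree almost everywhere on it. Up to a null set, $\beta(\Sigma)$ is therefore a finite union of Lipschitz graphs over disjoint sets. Since $b=O(m)$,
$$\mathcal H^{db}(\beta(\Sigma))\le C^m\operatorname{vol}\pi(\Sigma).\tag{5.2}$$

Next, by smooth dependence on the terminals, $\Sigma$ lies in finitely many submanifolds of dimension $D=d|Z|+b$. Their codimension in $\mathcal M$ is $q=(d-1)b$. The graphs above have the same codimension in $(\mathbb R^d\times S^{d-1})^b$. The maps $\zeta$ and $\beta$ are products, so near $\Sigma$ they have a Lipschitz constant $L$ independent of $m$.

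We use the theorem on Minkowski content [3, 3.2.39], which passes to Riemannian manifolds through charts. Let a compact set of codimension $q$ be covered by finitely many Lipschitz images of bounded sets of its dimension. Then the volume of its $\rho$-neighborhood, divided by the volume of a $q$-dimensional ball of radius $\rho$, tends to its Hausdorff measure.

Let $\Sigma_0\subset\Sigma$ be a finite union of compact subsets of our submanifolds. The map $\beta$ takes the $\rho$-neighborhood of $\Sigma_0$ into the $L\rho$-neighborhood of $\beta(\Sigma_0)$. Apply Lemma 5.1 to each factor and let $\rho\to0$. This gives
$$\mathcal H^D(\Sigma_0)\le C^mL^q\,\mathcal H^{db}(\beta(\Sigma_0)).$$
In the unsound case, $\delta(\varepsilon)^m$ replaces $C^m$. Take the supremum over $\Sigma_0$, and use (5.2) and $\operatorname{vol}\zeta(\Sigma)\le L^D\mathcal H^D(\Sigma)$. Both $D$ and $q$ are $O(m)$. □

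Call a cell *good* if it is regular and all windows of $T$ at it are sound.

**Lemma 5.3** *The constants $\eta$ and $\varepsilon$ can be chosen so that the following holds for every cell $z_0$ and every $\ell\ge1$. With probability at least $1-e^{-\ell}$, every animal of $\ell$ cells containing $z_0$ has at least $\ell/(2\cdot6^d)$ mutually apart good cells.*

**Proof:** Fix $m$ mutually apart cells. By independence, all are irregular with probability at most $\eta^m$.

To bound the probability that all have unsound windows, sum over topologies and apply (2.1) to the tuple $Z$ of window terminals. Let the stub lengths range over $(0,\varepsilon_0/2]$ and apply Lemma 5.2. The pin vectors lie in a set of volume at most $C^m$. The probability is therefore at most $(C'\delta(\varepsilon))^m$. We choose $\varepsilon$ so that this is at most $\eta^m$.

An animal of $\ell$ cells contains at least $\ell/6^d$ mutually apart cells. If more than half of these are not good, then $m=\lceil\ell/(4\cdot6^d)\rceil$ of them fail for the same reason. The probability that this happens for some animal is at most $2(2\Lambda)^\ell\eta^m$. This is at most $e^{-\ell}$ for a suitable $\eta=\eta(d)$. □

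## 6 Replacing a Window

This section is deterministic. Let $T$ be an SMT of any finite set $V$. Let $W$ be a sound window with pin set $P$ and stub lengths in $[a,2a]$. Let $O$ be the closure of $T\setminus W$.

Let $W_0$ be the subtree spanned by $P$. Obtain $\Gamma$ from $W_0$ by removing a piece of length $a^2$ from the outer end of each stub. Put $s=a^{3d}$.

Choose points $x_1,\ldots,x_{N_2}\in\Gamma$ so that every point of $\Gamma$ is within $s/2$ of one of them. We can use the same $N_2=O(1/s)$ for all windows. A *chain* is any set $A=\{y_1,\ldots,y_{N_2}\}$ with $|y_i-x_i|\le s^2$ for all $i$.

**Lemma 6.1** *If $a$ is sufficiently small, independently of $V$ and $W$, then for every chain $A$ the set*
$$Y=(V\setminus W)\cup P\cup A$$
*has an SMT of the form $O\cup I$, where $I$ is a tree spanning $P\cup A$.*

**Proof:** Suppose there are counterexamples with $a\to0$. All asymptotic notation refers to this sequence, and we pass to subsequences freely.

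Let $T'$ be an SMT of $Y$, and let $R$ be its subtree spanned by $A$. By (E1), the points of $V\setminus W$ are at least $\varepsilon/2$ from $W$. Also, the pins are at least $\varepsilon$ from each other and at least $a^2$ from $\Gamma$.

**Step 1: the branches.** By (E2), all edges of $R$ have length at most $2s$. A ball without terminals has boundedly many vertices in its inner half, by Lemma 3.1. So every vertex of $R$ is within $O(s)$ of $Y$. Since $R$ is connected and $s=o(a^2)$, it lies within $O(s)$ of $\Gamma$ and has no terminals outside $A$.

Call the closures of the components of $T'\setminus R$ *branches*. Each has a *root* on $R$. By (E3) and Lemma 3.1, a branch has at most $3C_0$ vertices within $\varepsilon/5$ of any given point of $W$.

By (E2), the path from a pin to $R$ has edges of length at most $2a^2$. It therefore has total length $O(a^2)$.

A branch is *trivial* if it is a single edge ending at a pin. Every other branch contains two pins or a point of $V\setminus W$. It therefore has length at least $\varepsilon/20$ inside the $(\varepsilon/10)$-neighborhood of $W$.

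Cover this neighborhood by $O(1)$ balls of radius $\varepsilon/5$ centered on $W$. By Lemma 3.1, the length of $T'$ in them is $O(s^{-1+1/d})$. The same bound holds for the number of branches.

**Step 2: a nearly optimal network for $V$.** Form a network $H$ from $W$ and all the branches, joining each root to a nearest point of $\Gamma$. These connectors have total length $O(s^{1/d})$.

Joining each $y_i$ to $x_i$ shows that $|T'|\le|O|+|W_0|+N_2s^2$. Also $|R|\ge|W_0|-O(a^2)$, because $R$, joined to the vertices and pins of $W_0$, could replace $W_0$ in $T$. Hence
$$|H|\le|T|+O(a^2).\tag{6.1}$$
Since $H$ connects $V$, it cannot be shortened by an amount of order $a$.

An *arm* is a directed segment of an edge of $H$ with nothing attached to its interior. Suppose two arms with disjoint interiors have length $\rho\ge ca$ and start within $o(\rho)$ of a common point. Then their limiting angle is at least $120^\circ$. Otherwise, joining their starting points and inserting a Steiner point saves length of order $\rho$, contrary to (6.1). Consequently:

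$(*)$ *There are at most three such arms at a point. If there are three, their limiting directions sum to zero and meet at exactly $120^\circ$.*

Call an edge *tiny* if its length is $o(a)$, and *large* if its length is bounded away from zero. We consider boundedly many edges at a time. So we may assume that non-tiny edges have length at least $ca$, and non-large edges have length $o(1)$.

A nontrivial branch rooted within $o(1)$ of $x\in W$ leaves $B(x,\varepsilon/5)$ in boundedly many steps. It therefore has a large edge starting within $o(1)$ of $x$. By $(*)$, at most three nontrivial branches, and at most one trivial branch, are rooted within $\sqrt a$ of $x$. After discarding initial pieces of length $o(a)$, the segments of $W$ leaving $x$ thus supply arms of length of order $a$.

**Step 3: every root is within $o(a)$ of a pin.** This holds for trivial branches. Suppose a nontrivial branch is connected to $x\in\Gamma$ at distance at least $ca$ from $P$.

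If $x$ is within $o(a)$ of a Steiner point of $T$, then $W$ supplies three arms. If it is within $o(a)$ of a hinge, then $W$ supplies two arms at an angle of at least $120^\circ+\varepsilon$. Otherwise $W$ supplies two opposite arms.

In each case, a first non-tiny edge of the branch supplies one more arm. This contradicts $(*)$. In particular, all connectors end on stubs.

**Step 4: the structure at a pin.** Fix a pin $p$. Let $v$ be the inner end of its stub and $u$ the outward direction.

Consider the roots within $o(a)$ of $p$, together with everything reached from them along tiny branch edges. This cluster contains $p$. Let $g_1,\ldots,g_j$ be the non-tiny branch edges leaving it.

Each $g_i$ either is large, or ends at a Steiner point and leads to at least two large edges starting within $o(1)$ of $p$. The window supplies two large arms at $v$ if $v$ is a Steiner point, and one if $v$ is a hinge.

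Suppose $j\ge2$. By $(*)$, we have $j=2$, both edges are large, and $v$ is a hinge. Let $w$ be the direction of the other edge at $v$. The directions of $g_1$ and $g_2$ sum to $-w+o(1)$. Applying $(*)$ at scale $a$, with the stub as third arm, shows that they also sum to $u+o(1)$. The angle at $v$ therefore tends to $180^\circ$, contrary to soundness.

If $j=0$, the branch of $p$ is trivial. Suppose $j=1$. The direction of $g_1$ tends to $u$. Otherwise we could cut the corner between $g_1$ and the stub, since the cluster has no point of $V$, and this would contradict (6.1).

Let $y$ be the root of the branch containing $g_1$. It is within $O(s)$ of a point of the stub at least $a^2$ from $p$. So $(p-y)/|p-y|\to u$. The cluster has only the terminal $p$ besides its roots, and only the exit $g_1$. There are thus three cases.

**case 1.** The edge $g_1$ starts at $y$. Its point at distance $|p-y|$ from $y$ is at distance $o(|p-y|)$ from $p$. This contradicts (E1) for $T'$.

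**case 2.** The edge $g_1$ starts at a Steiner point adjacent to $y$ and $p$, at distances $\lambda$ and $\mu$. The component of $p-y$ along $g_1$ has absolute value $|\lambda-\mu|/2\le|p-y|/2$. This is impossible, since both directions tend to $u$.

**case 3.** The branch begins with the edge $yp$, and $g_1$ starts at $p$. This is the only remaining possibility.

**Step 5: the exchange.** We have shown that every branch begins with an edge to a pin, and that every pin is reached in this way. Let $I$ consist of $R$ and these edges, and let $O'$ be the rest of $T'$.

The network $W\cup O'$ connects $V$, so $|O'|\ge|O|$. The network $O\cup I$ connects $Y$ and is no longer than $T'$. It is therefore an SMT of $Y$, a contradiction. □

We fix such an $a$, small enough that $2a\le\varepsilon_0/2$ and $s^2\le h/2$. The chains contained in $Q$ then have volume bounded below by a positive constant. Windows at mutually apart cells can be replaced one after another, since each replacement leaves the others unchanged.

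## 7 The Size of the FSTs

Fix a cell $z_0$, an integer $\ell$, and a constant $0<\gamma\le1/(4\cdot6^d)$ to be chosen below.

A *mark set* is a set $M\subset V$ with $2\le|M|\le\gamma\ell$ that can be ordered so that its first point lies in $z_0$ and its consecutive distances sum to at most $3\sqrt d\,r\ell$. Its *skeleton* is the subtree of $T$ that it spans.

By (2.1), for any $\lambda\in(0,1)$ the expected number $U_\ell$ of mark sets satisfies
$$U_\ell\le r^de^{3\lambda\sqrt d\,r\ell}\sum_{2\le j\le\gamma\ell}\Bigl(\int_{\mathbb R^d}e^{-\lambda|v|}\,dv\Bigr)^{j-1}.$$
Given $\theta>0$, we can choose first $\lambda$ and then $\gamma$ so that, for all $\ell$,
$$U_\ell\le Ce^{\theta\ell}.\tag{7.1}$$

Let $\mathbf z$ be a set of $m$ mutually apart cells. Let $\Phi(\mathbf z)$ be the expected number of mark sets $M$ such that:

- $M$ lies in a single FST;
- each $z\in\mathbf z$ is regular, and $z^+$ contains no point of $M$;
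- each $z\in\mathbf z$ has a sound window whose root is on the skeleton.

Let $\Psi(\mathbf z)$ be the expected number of mark sets such that:

- the unmarked terminals on the skeleton all lie in $\bigcup_{z\in\mathbf z}z^+$;
- each of these cubes contains at least one of them.

**Lemma 7.1** *There is a constant $C_*$, independent of $\gamma$, $\ell$ and $m$, such that*
$$\sum_{|\mathbf z|=m}\Phi(\mathbf z)\le C_*^mU_\ell.$$

**Proof:** We first show that $\Phi(\mathbf z)\le C^m\Psi(\mathbf z)$.

Sum over the at most $C^m$ choices $\omega$ of window topologies, and apply (2.1) to their terminals $Z$. This leaves a Poisson process $V'$ containing $M$.

For given $V'$, $M$ and $\omega$, let $\Sigma$ be the set of realized tuples that witness the conditions for $\Phi$ and have stub lengths in $[a,2a]$. For each relevant $Z$, all such stub lengths occur. By (5.1),
$$\Phi(\mathbf z)\le C^m\sum_\omega E\sum_{M\subset V'}\operatorname{vol}\pi(\Sigma).\tag{7.2}$$

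Take $p\in\pi(\Sigma)$ and a tuple of windows with these pins. Replace all $m$ windows using Lemma 6.1. The available tuples $A$ of chains in $Q$ have volume at least $c^m$.

For each such $A$, the set $Y=V'\cup p\cup A$ has an SMT that agrees with the old tree outside the windows. The old skeleton had no unmarked terminals. The new skeleton passes through every root pin, and its only unmarked terminals are pins and chain points. So $(Y,M)$ satisfies the conditions for $\Psi$. Moreover, each $z^+$ contains a bounded number of points of $Y$.

Thus $c^m\operatorname{vol}\pi(\Sigma)$ is at most the volume of the pairs $(p,A)$ having these last two properties. Apply (2.1) in the opposite direction. Each $Y$ arises from at most $C^m$ ordered choices of $(p,A)$, and almost every $Y$ has only one SMT. So the right side of (7.2) is at most $C^m\Psi(\mathbf z)$.

Finally, fix $V$ and $M$, and suppose that one set $\mathbf z$ satisfies the conditions for $\Psi$. Any other such set consists of cells that are not apart from some cell of $\mathbf z$. There are at most $11^dm$ of these cells. Hence $\sum_{\mathbf z}\Psi(\mathbf z)\le2^{11^dm}U_\ell$. □

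**Proof of Theorem 1.1:** Uniqueness follows from Lemma 3.2.

Let $E_\ell$ be the event that some mark set lies in a single FST and has a skeleton meeting exactly $\ell$ cells. Suppose that $E_\ell$ and the conclusion of Lemma 5.3 both hold. Then the skeleton meets at least $q=\lceil\ell/(4\cdot6^d)\rceil$ mutually apart good cells $z$ with no mark in $z^+$.

By Lemma 4.1, each of these cells has a sound window rooted on the skeleton. The mark set is therefore counted in $\Phi(\mathbf z)$ for at least $\binom qm$ sets $\mathbf z$. Take $m=\lfloor q/(eC_*)\rfloor$, where we may assume $C_*\ge1$. Lemma 7.1 gives
$$\Pr(E_\ell)\le e^{-\ell}+\binom qm^{-1}C_*^mU_\ell\le e^{-\ell}+e^{-m}U_\ell.$$
Since $C_*$ does not depend on $\gamma$, we can use (7.1) to fix $\gamma$ so that
$$\Pr(E_\ell)\le Ce^{-c\ell}.\tag{7.3}$$

Put $\Delta=3\sqrt d\,r/\gamma$. Let $F$ be an FST with $K$ terminals, one of which lies in $z_0$. Extend that terminal to a maximal set $M$ of terminals of $F$ at mutual distance at least $\Delta$. Let $\ell$ be the number of cells met by the subtree that $M$ spans. These cells form an animal.

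A walk around a spanning tree of this animal orders $M$ with total distance at most $3\sqrt d\,r\ell$. Every terminal of $F$ is within $\Delta$ of $M$. By (E3),
$$|F|\le3\sqrt d\,r\ell+\Delta K.\tag{7.4}$$

Suppose $|M|\ge2$. Within distance $\Delta/3$ of each mark, the skeleton meets at least $\Delta/(3\sqrt d\,r)=1/\gamma$ cells. These sets of cells are disjoint. So $|M|\le\gamma\ell$, and $E_\ell$ occurs.

Now let $\alpha>0$ be small and $t$ large. By (7.3), except with probability $Ce^{-c\alpha t}$, every such $F$ has $\ell\le\alpha t$. If it also has size at least $t$, then (7.4) gives $K\ge t/(2\Delta+2)$.

These $K$ points lie within $\Delta$ of an animal of at most $\alpha t$ cells containing $z_0$. That region has volume at most $\alpha t(r+2\Delta)^d$. By the exponential moment of the Poisson distribution, the probability that such an animal exists is at most
$$\alpha t\,\Lambda^{\alpha t}\exp\Bigl(2\alpha t(r+2\Delta)^d-\frac{t}{2\Delta+2}\Bigr).$$
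For small $\alpha$, this decays exponentially in $t$.

At most $3|V\cap z_0|$ FSTs have a terminal in $z_0$. By Cauchy–Schwarz, the expected number of them with size at least $t$ is at most $Ce^{-ct}$. Summing over the $O(n)$ cells that meet $Q$ completes the proof. □

## 8 FST Generation

**Proof of Theorem 1.2:** Scale the cube to volume $n$. The Poisson process has exactly $n$ points with probability of order $n^{-1/2}$, and these points are then independent and uniform.

For $n$ uniform points, an FST of size at least $t$ therefore occurs with probability $O(n^{3/2}e^{-ct})$. Taking $t=c^{-1}(\kappa+3/2)\log n$ proves the first assertion.

The algorithm is as follows.

1. List all sequences $v_1,\ldots,v_K$ of distinct terminals with $2\le K\le t$ and $\sum_i|v_{i+1}-v_i|\le2t$.
2. For each sequence, list all full binary topologies rooted at $v_1$ whose other leaves are $v_2,\ldots,v_K$ in that order.

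A depth-first traversal shows that every FST of size less than $t$ is listed. The expected number of sequences with $K$ terms is at most
$$ne^{2t}\Bigl(\int_{\mathbb R^d}e^{-|v|}\,dv\Bigr)^{K-1}.$$
Each sequence has at most $4^K$ topologies. The expected length of the list is thus $ne^{O(t)}=n^{O(1)}$. The sequences are obtained by appending one terminal at a time, with polynomial work per sequence. □

Give each listed terminal set the least length of any of its listed topologies. Each of these lengths is the value of a convex program. Every spanning tree of the resulting hypergraph yields a network connecting $V$, and with probability $1-O(n^{-\kappa})$ the SMT is among them. On that event, the integer program of [14] for this hypergraph has the SMT as its optimum.

## 9 Conclusions

For uniformly random terminals in any fixed dimension $d\ge3$, the FSTs of the Euclidean SMT have exponentially decaying sizes. The first phase of the FST concatenation method can therefore be carried out in expected polynomial time, with an error probability below any prescribed inverse polynomial.

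The generator does not certify that its list is complete. Its exponent is not explicit, and we do not claim a linear number of candidates or any bound on the concatenation phase.

The Euclidean plane remains open. There, the edges at which one FST leaves a window have exactly the same direction modulo $60^\circ$, so Lemma 5.1 is false. A planar proof along these lines would have to let the pieces of a large FST rotate independently.
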